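# Anonymous Multi-Agent Path Finding for Large Agents When Some Positions Violate the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial algorithms for anonymous pathfinding with large agents require every start and goal to keep prescribed distances from obstacles or from the other starts and goals. Without such constraints the problem is PSPACE-hard. We study instances in which some positions violate the constraints. For every fixed $k$ we obtain three algorithms for polygonal workspaces, each polynomial in the number of agents and the size of the workspace.

For translating convex polygonal agents, we decide solvability exactly when all but $k$ positions satisfy constant separation and clearance bounds. For unit disks, when all but $k$ positions have separation $7$ and clearance $\sqrt{10}$, we find a solution whenever one exists with a gap of $1/6$ between agents. Larger constants allow any positive gap. For unit disks with no separation assumption and no gap, we decide solvability exactly when each connected component of the zone within $16(k+1)$ of the obstacles contains at most $k$ positions.

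All three results reduce the problem to planning for at most $2k+1$ agents at a time. They concern feasibility and give no bound on path length.

## 1 Introduction

In Anonymous Multi-Agent Path Finding for Large Agents (AMAPF-LA), $m$ interchangeable agents must occupy $m$ goals without colliding with obstacles or with each other. For unit disks, Solovey et al. [1] solve the problem when starts and goals are $4$ apart and $\sqrt5$ away from obstacles. Dergachev and Avdeev [2] lower the first constant to $2\sqrt3$ and ask for further relaxations.

However small the constants become, such a theorem says nothing once a single agent stands too close to a wall. Nor can violations be ignored, since two badly placed agents can already make an instance unsolvable [3]. The general complete algorithm then takes time exponential in $m$, even if almost all agents are well placed.

We show that the exponent can be made to depend only on the number of violations. Let the workspace have $n$ vertices. We treat three settings.

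1. **Convex polygonal agents.** Suppose that all but $k$ positions satisfy separation and clearance bounds that depend only on the agent's shape. Then solvability is decided exactly in time $2^{O(k^2)}n^{O(k)}m^{O(1)}$.
2. **Disks with constant constraints.** Fix $r\ge3$, and suppose that all but $k$ positions have separation $2r+1$ and clearance $\sqrt{r^2+1}$. In time $2^{O(k^2)}(n+m)^{O(k)}$ we find a solution whenever there is one with a gap of $3/(2r^2)$ between agents. The gap is needed only when an agent is at distance exactly $r$ from a well-placed position. No gap to the obstacles is needed.
3. **Disks with no separation.** Suppose that each connected component of the zone within $16(k+1)$ of the obstacles contains at most $k$ positions. Then solvability is decided exactly in time $2^{O(k^2)}n^{O(k)}m^{O(1)}$. Agents may touch, starts may overlap goals, and the total number of positions near obstacles is unrestricted.

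Every instance meets these hypotheses for some $k\le 2m$. The first and third algorithms are therefore complete on all inputs. The price is larger constants than in [1, 2] and the loss of their bound on the solution cost.

## 2 Related work

One line of research gives conditions under which a solution always exists, provided that each component of the free space has equally many starts and goals. In simple polygons, separation $4$ suffices [4], and the distance between a start and a goal can be lowered to $3$ [3]. For polygons with holes, Farhana, Filtser and Goldshtein [5] obtain several trade-offs that improve on the constants of [1, 2]. These include separation $8/3$ with clearance $5/3$, and separation $2$ with clearance $2$. All these conditions are imposed on every position.

Without conditions, the problem is PSPACE-hard for unit squares [6] and for unit disks [7]. Hence our exact algorithms cannot also be polynomial in $k$ unless P = PSPACE. Abrahamsen and Halperin [8] ask for ways to interpolate between easy and hard instances. We provide one, measured by the number of violations.

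Van den Berg et al. [9] split labeled problems into groups that move one after another, in time exponential in the size of the largest group. That size is a property of the best decomposition, whereas our parameter can be read from the input.

Several ingredients have precedents. Our depots resemble the token-absorbing "black holes" of Bartier, Bousquet and Mouawad [10], but they are geometric and have finite capacity. Undoing auxiliary moves in reverse is familiar from Push and Swap [11]. Our treatment of full depots is the augmenting-path method for bipartite matching. Pushing agents radially away from a moving agent follows the path-clearing idea of [5].

## 3 Problem Statement

The workspace $W\subset\mathbb R^2$ is a bounded open polygonal region with $n$ vertices, possibly with holes. The *clearance* $\operatorname{cl}(x)$ is the distance from $x$ to the complement of $W$. We write $\mathcal B_r(x)$ for the open disk of radius $r$ about $x$.

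An agent at $x$ occupies $x+A$, where $A$ is either $\mathcal B_1(0)$ or a fixed open convex polygon containing the origin. The free space is
$$\mathcal F=\{x: x+A\subseteq W\}.$$
A *configuration* is a finite subset of $\mathcal F$ whose agents are pairwise disjoint.

Given configurations $\mathcal S$ and $\mathcal T$ of size $m$, the **problem** is to find a continuous collision-free motion from $\mathcal S$ to $\mathcal T$, or to report that none exists. Any agent may end at any goal.

A *position* is a point of $\mathcal S\cup\mathcal T$. It is *$(\rho,\omega)$-regular* if its clearance is at least $\omega$ and its distance from every other position is at least $\rho$. Throughout, $k\ge1$ is an integer, input coordinates are rational, and running times count arithmetic operations.

## 4 Anonymous Pathfinding with Violated Constraints

### 4.1 Background

The algorithms of [1, 2] repeatedly fill a goal that obstructs no remaining path. With violations this is not enough: several agents may have to move together to free one of them, and some may never be able to leave a narrow area.

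To treat the three settings at once, fix a symmetric semi-algebraic relation of *compatibility* on $\mathcal F$ that implies the absence of a collision. Except in Lemma 5, compatible simply means non-colliding. A configuration or motion is *admissible* if its agents are pairwise compatible at all times. An admissible motion stays admissible when it is reversed and when agents are deleted from it.

Small groups of agents are handled by the following result.

**Theorem 1** (Basu, Pollack and Roy [12]). *Let $E\subseteq\mathbb R^N$ be defined by a Boolean formula in $s$ polynomial inequalities of bounded degree. With $s^{O(N)}2^{O(N^2)}$ arithmetic operations and evaluations of the formula, one can decide whether two rational points of $E$ lie in the same connected component. If they do, one can compute a semi-algebraic path between them within the same bound.*

Admissible configurations form a semi-algebraic set, so all motions may be taken semi-algebraic.

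### 4.2 Suggested Method

The method stores as many agents as possible in places where they obstruct nobody.

A *depot* $P$ consists of a semi-algebraic open *region* $H_P$, a *quota* $q_P\ge1$, and a family of admissible configurations in $H_P$, called *parked*. The family is closed under taking subsets, and its largest members have $q_P$ points. We fix a rational point $b_P$ such that $\{b_P\}$ is parked. A depot holding $q_P$ agents is *full*.

A *depot system* is a finite set of depots with disjoint regions and the following properties.

**(D1)** Every point of a parked configuration of $P$ is compatible with every point of $\mathcal F\setminus H_P$. The part of $\mathcal F$ outside all regions is partitioned into finitely many closed *sectors*. Points in different sectors are compatible.

**(D2)** Each $X\in\{\mathcal S,\mathcal T\}$ is admissible, has no point on the boundary of a region, and has at most $k$ points in each sector. Each $X\cap H_P$ is parked and has fewer than $q_P$ points.

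**(D3)** The system is of one of two kinds.

- *Small:* there is one sector, and all quotas equal $2$.
- *Large:* $q_P-|X\cap H_P|>k\beta_P$ for all $P$ and both $X\in\{\mathcal S,\mathcal T\}$, where $\beta_P$ is the number of sectors that meet $\partial H_P$.

**(D4)** Let $X$ be admissible with $X\cap H_P$ parked. In a large system, assume also that $X$ has at most $k+1$ points in each sector. Let $Y$ be $X\cap H_P$, possibly together with one point of $X\cap\partial H_P$. Then for every parked $Y'$ of $P$ with $|Y'|=|Y|$, some admissible motion of $X$ takes the agents of $Y$ to $Y'$ and returns every other agent to its place. If $Y$ is a single boundary point, its agent stays in $H_P\cup Y$.

A group of agents *reaches* $P$ if some admissible motion of that group alone brings one of its members into $\overline{H_P}$. Given a depot system, the algorithm proceeds as follows.

1. Set $X=\mathcal S$.
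2. Let $R$ be the set of points of $X$ outside all regions. Set $i=0$, $Z_0=\emptyset$ and $G_0=R$.
3. If $G_i$ reaches no depot outside $Z_i$, set $Z=Z_i$ and $G=G_i$, and go to step 6. Otherwise take a motion $\mu_i$ of $G_i$ that reaches such a depot, and stop it the first time this happens. Let an agent that began at $x_i$ arrive on $\partial H_{P_i}$, where $P_i\notin Z_i$.
4. If $P_i$ is full, set $Z_{i+1}=Z_i\cup\{P_i\}$ and $G_{i+1}=G_i\cup(X\cap H_{P_i})$. Increase $i$ and return to step 3. No agent is moved during this search.
5. Otherwise perform *delivery $i$*: execute $\mu_i$, park the arriving agent in $P_i$ by (D4), and execute $\mu_i$ backwards without that agent. If $x_i\in R$, update $X$ and return to step 2. If not, then $x_i\in H_{P_j}$ for some $j<i$, and this step is repeated with $j$ in place of $i$.
6. Keep the resulting $X,R,Z,G$. Apply steps 1–5 to $\mathcal T$ to obtain $X',R',Z',G'$.
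7. Compute the classes of the depots outside $Z$, defined below.
8. Report that an admissible solution exists if and only if
   - (a) $Z=Z'$;
   - (b) $G$ alone can be moved admissibly to $G'$;
   - (c) every class holds equally many agents in $X$ and in $X'$.

We call $G$ the *kernel*. A *passage* between depots $P,Q\notin Z$ is an admissible motion of the kernel agents and one extra agent. The kernel agents start from a configuration to which $G$ alone can be moved admissibly. The extra agent travels from $\partial H_P$ to $\partial H_Q$ without entering the region of any depot outside $Z$. The *classes* are the connected components of the graph whose edges are the passages.

### 4.3 Theoretical Analysis

We first prove that the method is correct for any depot system, and then construct three such systems.

**Lemma 1.** *Steps 1–5 terminate and move $\mathcal S$ admissibly to $X$. In a small system, $|G_i|\le2k$ throughout. In a large system, no depot becomes full, and each sector holds at most $k$ agents throughout.*

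*Proof.* All agents outside $G_i$ are parked in depots outside $Z_i$. The motion $\mu_i$ does not enter the regions of these depots. By (D1), it is admissible in the presence of all other agents, and so is its reversal after the delivery. Thus delivery $i$ vacates $x_i$, adds one agent to $P_i$, and changes nothing else outside $H_{P_i}$.

If $x_i\in H_{P_j}$, then $P_j$ is no longer full. The set $G_j$ consists of $R$ and the contents of $P_0,\dots,P_{j-1}$, so it is unchanged, and delivery $j$ is possible. The indices decrease, so step 5 ends by vacating a point of $R$. Each such round lowers $|R|$ by one, raises the load of one depot by one, and preserves all other loads. Each search terminates because $Z_i$ grows.

In a small system, no depot is full initially. Hence $|R|$ plus the number of full depots is at most $k$ during every search. It follows that $|G_i|=|R|+2|Z_i|\le 2k$.

In a large system we argue by induction on the rounds. An agent cannot change its sector without entering a region. So $P$ receives agents only from sectors that meet $\partial H_P$, and at most $k$ from each. By (D3) it never fills. The bound on the sectors required in (D4) therefore holds at every delivery. ∎

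The algorithm makes arbitrary choices. Nevertheless, its kernel is an invariant.

**Lemma 2.** *If an admissible motion takes $X$ to $X'$, then $Z=Z'$ and the motion takes $G$ to $G'$.*

*Proof.* Put $H=\bigcup_{P\in Z}H_P$ and $q=\sum_{P\in Z}q_P$. All depots of $Z$ are full in $X$, so $|G|=|R|+q$.

Restrict the motion to the agents of $G$. By step 3, they reach no depot outside $Z$. Their final configuration $G^*$ therefore satisfies
$$G^*\subseteq R'\cup(X'\cap H).\tag{1}$$
Since $|X'\cap H|\le q$, we get $|R|\le|R'|$. The reversed motion gives the opposite inequality. Hence (1) is an equality. Moreover, $G^*$ reaches no depot outside $Z$, because it was obtained by moving $G$.

Consider the last search performed on $X'$, with groups $G'_i$, motions $\mu'_i$ and depots $P'_i$. We show by induction that $G'_i\subseteq G^*$. This holds for $G'_0=R'$. As in Lemma 1, $\mu'_i$ is admissible with all other agents of $X'$ present. In particular, it is a motion of $G^*$, so $P'_i\in Z$. Equality in (1) now gives $G'_{i+1}\subseteq G^*$.

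Thus $Z'\subseteq Z$, and by symmetry $Z'=Z$. Equality in (1) then says that $G^*=G'$. ∎

**Theorem 2.** *For any depot system, an admissible motion from $\mathcal S$ to $\mathcal T$ exists if and only if (a), (b) and (c) hold.*

*Proof.* By Lemma 1, we may replace $\mathcal S,\mathcal T$ by $X,X'$.

Suppose that a motion exists. Lemma 2 gives (a) and (b). It also shows that every agent outside the kernel starts and ends in a depot outside $Z$. The times this agent spends in the regions of such depots form finitely many intervals. Between two consecutive intervals, its motion together with that of the kernel is a passage. So the agent ends in the class in which it began, which gives (c).

Conversely, a passage from $P$ to $Q$ lets us transfer one agent whenever $P$ is nonempty and $Q$ is not full:

1. Move the kernel to the start of the passage.
2. Release an agent from $P$ to the required boundary point, by reversing (D4).
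3. Execute the passage, and park the agent in $Q$ by (D4).
4. Return the kernel to $G$ by reversing its part of the passage and then its initial motion.

These motions are admissible by (D1). In a large system, each sector holds at most $k$ kernel agents and the extra agent, so (D4) applies.

Now take a simple path of passages from a nonempty depot to a depot that is not full. We can transfer one unit of load along it while preserving all intermediate loads. If the second depot is not full, transfer an agent to it and continue inductively. If it is full, first transfer a unit from it to the end of the path, and then refill it.

By (c), at most $m$ such operations give every depot outside $Z$ its load in $X'$. Property (D4) then gives each of them its configuration in $X'$. Finally, move $G$ to $G'$ by (b). This motion reaches no depot outside $Z$, so it is admissible by (D1). By (a), the result is $X'$. ∎

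**Lemma 3.** *The algorithm needs only point-to-point planning queries for at most $2k+1$ agents. Their number is at most $(2k)!$ times a polynomial in $m$, $k$ and the numbers of depots and sectors.*

*Proof.* In a small system, the groups have at most $2k$ agents. In a large system $Z_i=\emptyset$, and the agents of a group stay in their sectors until one of them reaches a depot. By (D1), step 3 and test (b) can then be carried out separately for each sector, with at most $k$ agents.

*Step 3.* For every member of the group and every $P\notin Z_i$, ask whether that member can go to $b_P$ while the other members return to their places. A positive answer yields $\mu_i$ by truncation. Conversely, suppose that the group reaches a depot outside $Z_i$. Applying (D4) at the first contact and reversing the motion shows that some answer is positive.

*Test (b).* Try all bijections between the two groups.

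*Step 7.* For a sector $L$, let $G_L=G\cap L$ in a large system and $G_L=G$ in a small one. For each $L$ and each $P,Q\notin Z$, ask whether an extra agent can go from $b_P$ to $b_Q$, avoiding all other sectors, while the agents of $G_L$ return to their places.

A passage from $P$ to $Q$ gives a positive answer for some $L$. Indeed, its extra agent meets only one sector, and we can perform the transfer of Theorem 2 with only $G_L$ and this agent present.

Conversely, cut the motion from a positive answer at the extra agent's visits to regions of depots outside $Z$. In a large system, the agents of $G_L$ remain in $L$. So, with the rest of the kernel held still, the pieces form a chain of passages from $P$ to $Q$. The queries therefore determine the classes and supply passages that connect them. ∎

We now construct depot systems. The main difficulty is (D4), because an agent on the boundary of a region may be wedged between neighbors just outside it. For polygonal agents, a suitable shape of the region prevents this.

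**Lemma 4.** *For every convex polygon $A$ there are constants $\rho_A,\omega_A$ such that every instance in which all but $k$ positions are $(\rho_A,\omega_A)$-regular has a small depot system.*

*Proof.* Agents at $x$ and $y$ collide exactly when $y-x$ lies in the centrally symmetric open polygon $C=A-A$. Let $v_1,\dots,v_{2s}$ be its vertices in counterclockwise order, and put
$$f_i(x)=\frac{\det(v_i,x)}{\|v_i\|},\qquad \varphi(x)=\max_i f_i(x).$$
Then $\varphi$ is a norm. Its unit ball is a polygon circumscribed about the unit circle, with one edge for each $i$, in cyclic order. By compactness and homogeneity there is $\gamma>0$ with the following property: whenever $\varphi(x)=r$, some index $i$ satisfies
$$\varphi=\max(f_i,f_{i+1})\quad\text{on }\mathcal B_{\gamma r}(x).\tag{2}$$

Choose $a$ with $C\subseteq\{\varphi<a\}$, a rational $w$ with $a\le\varphi(w)\le 2a$, and a large constant $r\ge3a$. Each regular position $p$ gets a depot with region $\{x:\varphi(x-p)<r\}$. Its parked configurations are the subsets of $\{p,p+w\}$. Take $\rho_A$ larger than the diameter of a region, and $\omega_A$ so large that the closed regions lie in $\mathcal F$. Then (D1)–(D3) hold.

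For (D4), put $p=0$. Rearranging parked agents is trivial, so consider an agent at $x$ with $\varphi(x)=r$. Move the parked agent, if there is one, to $0$. Take $i$ from (2), and slide the agent from $x$ in direction $u=v_i-v_{i+1}$.

Both $f_i(u)$ and $f_{i+1}(u)$ are negative. So $\varphi$ drops to $r-a$ after a distance bounded independently of $r$. For large $r$, the slide and the center of any agent it could hit lie in $\mathcal B_{\gamma r}(x)$.

Suppose that the slide hits an agent at $y$ outside the region. Use positively oriented linear coordinates in which $v_i=(1,-1)$ and $v_{i+1}=(1,1)$. Then $u$ points downwards, and
$$(-1,1)^2\subseteq C\subseteq(-1,1)\times\mathbb R .$$
The vector $y-x=(\alpha,\beta)$ lies outside $C$, but some point directly above it lies in $C$. Hence $|\alpha|<1$ and $\beta\le-1$. The values $f_i(y-x)$ and $f_{i+1}(y-x)$ are positive multiples of $\beta+\alpha$ and $\beta-\alpha$, so both are negative. By (2), $\varphi(y)<r$, a contradiction.

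After the slide, the agent follows the curve $\varphi=r-a$ to the ray through $w$, and then follows this ray to $w$. Throughout, $a\le\varphi\le r-a$, so it meets neither the agent at $0$ nor any agent outside the region. If it is alone, it can continue to $0$. ∎

For disks, a small gap removes the wedges. Fix a rational $r\ge3$, and let $p$ range over the $(2r+1,\sqrt{r^2+1})$-regular positions. Call a collision-free motion *careful* if, at all times, any two of its agents $x,y$ satisfy
$$\|x-p\|=r\ \text{ and }\ r\le\|y-p\|<r+1\quad\Longrightarrow\quad\|x-y\|\ge2+\frac{3}{2r^2}.\tag{3}$$

**Lemma 5.** *Let the agents be unit disks, and let all but $k$ positions be $(2r+1,\sqrt{r^2+1})$-regular. Then there is a small depot system whose admissible motions are the careful ones.*

*Proof.* Include (3), for both orders of $x$ and $y$, in the compatibility relation. Each regular $p$ gets the region $\mathcal B_r(p)$. Its parked configurations consist of at most two non-colliding agents with centers in $\overline{\mathcal B_1(p)}$. Two such agents are antipodal.

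Regular positions are $2r+1$ apart, so (3) never involves an agent inside a region. Since $r-1\ge2$, properties (D1)–(D3) follow.

One parked agent can move freely in $\overline{\mathcal B_1(p)}$, and two can rotate about $p$. It remains to park an agent at $x\in\partial\mathcal B_r(p)$. Move the parked agent, if there is one, to the point at distance $1$ from $p$ opposite to $x$. Then slide the new agent towards $p$ until it is at distance $1$.

This avoids the obstacles by the argument of [1, Lemma 1]. The swept area is covered by $\mathcal B_1(x)$, $\mathcal B_1(p)$ and a rectangle contained in $\mathcal B_{\sqrt{r^2+1}}(p)$.

Suppose that the slide hits an agent at $y\notin\mathcal B_r(p)$. Choose orthonormal coordinates with $x=(0,0)$, $p=(r,0)$ and $y=(\alpha,\beta)$. The point $y$ is at distance at least $2$ from both $x$ and $p$, so $0<\alpha<r$ and $|\beta|<2$. Hence $\|y-p\|<\sqrt{r^2+4}<r+1$, and (3) applies. On the other hand, $\|y-p\|\ge r$ gives
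$$\alpha<r-\sqrt{r^2-4}=\frac{4}{r+\sqrt{r^2-4}}\le\frac{4}{1.7\,r}.$$
Therefore $\|x-y\|^2<4+6/r^2<\bigl(2+3/(2r^2)\bigr)^2$, which contradicts (3). ∎

The last construction, also for unit disks, needs neither a gap nor separation. Put $\omega=16(k+1)$. A *fringe* is a connected component of $\{x\in W:\operatorname{cl}(x)<\omega\}$. In Lemmas 6–8, assume that every fringe contains at most $k$ positions.

For each fringe $\Sigma$, choose $t_\Sigma\in\{4k+7+6j:0\le j\le k\}$ so that no position in $\Sigma$ has clearance in $[t_\Sigma,t_\Sigma+5]$. This is possible because these $k+1$ intervals are disjoint. Remove from $W$ all sets $\{x\in\Sigma:\operatorname{cl}(x)\le t_\Sigma\}$.

The regions are the components of the remainder that contain a point of clearance at least $\omega$. The sector of $\Sigma$ is the part of $\mathcal F\cap\Sigma$ outside the regions. A point of $H_P$ is *inner* if its distance from $\partial H_P$ exceeds $5$. Set
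$$q_P=\max\bigl(|\mathcal S\cap H_P|,|\mathcal T\cap H_P|\bigr)+(k+1)\beta_P .$$
The parked configurations of $P$ are the configurations of at most $q_P$ inner points of $H_P$.

**Lemma 6.** *Every depot $P$ has a parked configuration of size $q_P$. Properties (D1)–(D3) hold, and the system is large.*

*Proof.* A boundary point $z$ of a region lies in some fringe $\Sigma$ and has clearance $t_\Sigma$. Since $7\le t_\Sigma\le10k+7$, the closed disk of radius $5$ about $z$ lies in $\Sigma$. So a point of $\overline{H_P}$ that is not inner lies in some fringe $\Sigma$ and has clearance in $[t_\Sigma,t_\Sigma+5]$. No position has this property. As $\beta_P\ge1$, we obtain (D2) and (D3).

Inner points cannot collide with points outside their region. The sectors are closed, since the disjoint open fringes cover the compact set $\mathcal F\setminus\bigcup_P H_P$. If two points of this set are less than $2$ apart, the segment between them lies in $W$. It contains no point of clearance at least $\omega$, because the disk of radius $2$ about such a point lies in a region. So the segment lies in a single fringe. This proves (D1).

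Now let $\Sigma$ meet $\partial H_P$. Follow a path in $H_P$ from a point near this part of the boundary until the clearance first equals $\omega$. Before that moment the path stays in $\Sigma$. Select points on it with clearances
$$t_\Sigma+6+2j,\qquad 0\le j\le3k .$$
These points are inner and pairwise at least $2$ apart. Their clearances are at most $\omega-3$, so the disks of radius $2$ about them lie in $\Sigma$. Thus they collide neither with positions outside $\Sigma$ nor with points selected in other fringes.

Each position in $\Sigma$ collides with at most two of them, so at least $k+1$ collide with no position. Adding $k+1$ such points for each of the $\beta_P$ fringes to the larger of $\mathcal S\cap H_P$ and $\mathcal T\cap H_P$ gives the required configuration. ∎

**Lemma 7.** *Let the configuration $X$ have at most $k+1$ agents in each sector. Let $x\in X\cap\overline{H_P}$, and let $x'\in H_P$ be at distance at least $2$ from $X\setminus\{x\}$. Then the agent at $x$ can be moved to $x'$ within $H_P\cup\{x\}$, with all other agents returning to their places.*

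*Proof.* At most $k+1$ agents in a fringe $\Sigma$ have clearance below $t_\Sigma$. Since $t_\Sigma\ge4k+7$, one of the $k+2$ values $t_\Sigma-4j$, $0\le j\le k+1$, is a number $\lambda_\Sigma\ge3$ such that no agent in $\Sigma$ has clearance in $(\lambda_\Sigma-4,\lambda_\Sigma)$.

Call a point of $W$ *shallow* if it lies in some $\Sigma$ and has clearance below $\lambda_\Sigma$, and *deep* otherwise. All points of $\overline{H_P}$ are deep.

Let $y$ be deep and $\|y^*-y\|\le2$. Then $y^*\in\mathcal F$, and we claim that $y^*$ collides with no shallow agent. Suppose that it collides with a shallow agent $u\in\Sigma$. The polyline $u\,y^*y$ lies in $W$ and has length less than $4$. Since $\operatorname{cl}(u)\le\lambda_\Sigma-4$, the clearance along it stays below $\lambda_\Sigma$. So $y$ is shallow, a contradiction.

Keep the shallow agents still. For a center $z$ and $s\in[0,2]$, place each deep agent $y\ne x$ at
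$$y+s\,\frac{y-z}{\|y-z\|}.$$
Two points at distances $a,b$ from $z$, at an angle $\theta$, have squared distance $(a-b)^2+2ab(1-\cos\theta)$. This does not decrease when $s$ is added to both $a$ and $b$. So the displaced agents do not collide with each other. By the claim, they also avoid the obstacles and the shallow agents.

Start with $z=x$ and increase $s$ from $0$ to $2$. Then move $z$, together with the chosen agent, to $x'$ along a path in $H_P\cup\{x\}$ that avoids $X\setminus\{x\}$. Such a path exists because $H_P$ is open, connected and semi-algebraic. All displaced agents stay at distance at least $2$ from $z$. Finally, decrease $s$ to $0$. ∎

**Lemma 8.** *The system satisfies (D4).*

*Proof.* First let $Y=X\cap H_P$ and $|Y|=|Y'|=N$. These two configurations may overlap arbitrarily, so we exchange them by a sweep whose starting point is chosen as in the cycle lemma [13].

List the $2N$ points of the disjoint union of $Y$ and $Y'$ by their first coordinate. Give weight $-1$ to the points of $Y$ and $+1$ to those of $Y'$. Cut the list into a prefix $I$ of minimum total weight and the remaining suffix $J$. We process $J$ and then $I$, each from left to right. By the choice of $I$, the processed points always have nonnegative total weight.

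Define the *site* of each point by a horizontal shift:

| Points | $Y'\cap I$ | $Y\cap I$ | $Y'\cap J$ | $Y\cap J$ |
|---|---|---|---|---|
| Shift | $-3$ | $-1$ | $+1$ | $+3$ |

The agents of $Y$ can move linearly to their sites, since the two parts move apart. They stay at distance more than $2$ from all points outside $H_P$. The same holds for $Y'$.

A site is *available* if it belongs to a processed point of $Y'$ or an unprocessed point of $Y$. At least $N$ sites are always available.

The available sites are pairwise at least $2$ apart. Indeed, two from the same column of the table come from one configuration and have the same shift. At any moment, points with available sites in different columns occur in the list in the order of their columns. The first coordinates of their sites therefore differ by at least $2$.

Whenever an occupied site is about to become unavailable, at least $N$ other sites are available, and one of them is vacant. Move the agent there by Lemma 7. At the end the agents occupy the sites of $Y'$, and we undo the shifts.

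If $Y$ includes a boundary point, first rearrange $X\cap H_P$ into $Y'$ minus one point. Then move the boundary agent to the missing point by Lemma 7. ∎

**Theorem 3.** *Consider an instance with $m$ agents in a polygonal workspace with $n$ vertices.*

1. *Let the agents be translates of a fixed convex polygon $A$, and let all but $k$ positions be $(\rho_A,\omega_A)$-regular. In time $2^{O(k^2)}n^{O(k)}m^{O(1)}$ one can find a solution or correctly report that none exists.*
2. *Let the agents be unit disks, let $r\ge3$ be rational, and let all but $k$ positions be $(2r+1,\sqrt{r^2+1})$-regular. In time $2^{O(k^2)}(n+m)^{O(k)}$ one can find a solution or correctly report that no careful solution exists. In particular, a solution is found whenever there is one that keeps all centers at least $2+3/(2r^2)$ apart.*
3. *Let the agents be unit disks, and let each connected component of $\{x\in W:\operatorname{cl}(x)<16(k+1)\}$ contain at most $k$ positions. In time $2^{O(k^2)}n^{O(k)}m^{O(1)}$ one can find a solution or correctly report that none exists.*

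*Proof.* The depot systems are provided by Lemma 4, Lemma 5 and Lemmas 6–8, respectively. Theorem 2 gives correctness.

In cases 1 and 2 there are at most $2m$ depots, each of constant complexity. In case 3, the fringes, regions and sectors are obtained from connected components of planar semi-algebraic sets. Cylindrical decomposition [14] describes them by polynomials of bounded degree in time polynomial in $n$ and $k$. It also supplies, in polynomial time, the planar paths used in Lemmas 6 and 7.

Each query of Lemma 3 has at most $4k+2$ variables. In cases 1 and 3 it involves $(kn)^{O(1)}$ polynomials of bounded degree. In case 2, condition (3) adds $O(k^2m)$ more. Theorem 1 gives the stated bounds. The resulting paths can be cut at the boundaries of the regions within the same bounds.

The solution consists of the motion from $\mathcal S$ to $X$, the motion constructed in Theorem 2, and the reversed motion from $\mathcal T$ to $X'$. It uses polynomially many pieces of query paths and applications of (D4), each of which is explicit. Between transfers, the agents can be kept at points from a list fixed in advance, so algebraic degrees do not accumulate. ∎

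## 5 Conclusion

Separation and clearance constraints need not hold at every position for AMAPF-LA to be tractable. In each of the three settings, an instance reduces to a kernel made of independent groups of at most $2k$ agents. All other agents affect the answer only through their number in each class of depots. The same criterion produces plans and, in the two exact settings, proves that unsolvable instances are unsolvable.

We have not obtained an exact algorithm for disks with constraints independent of $k$. Theorem 3 requires either a small gap between agents or a clearance that grows with $k$. The obstacle is that touching disks can form an arch across the boundary of a depot. It remains open whether a bounded number of such disks can make the problem hard, and whether the solution cost can be approximated in the presence of violations.
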